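# Ranking Experiments under Multistage Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu (2026) show that, under sequential sampling with a large expected-sample budget, experiments are generically ranked by Kullback–Leibler (KL) divergences. We ask how many looks at the data this ranking needs. With finitely many states and bounded likelihood ratios, we compare an experiment sampled in $r<\infty$ batches with one sampled in $s$ batches, uniformly over decision problems. If $r<s$, the first never dominates, however informative it is. If $r>s$, dominance is generically KL dominance. If $r=s\ge3$, it is generically dominance in every pairwise Rényi divergence of order in $(0,1]$. Hence the KL ranking is not the limit of the $r$-batch rankings. With two states, the Rényi criterion holds for every finite $r=s$. With more states, one batch requires the multivariate Hellinger transform, and for two batches we obtain only bounds. The discontinuity comes from very unlikely states: three batches reproduce any sequentially generated experiment exactly, at the KL rates to first order, when priors are bounded away from zero. We also determine the cost per copy of producing an experiment at scale with any number of batches.

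## 1 Introduction

Blackwell (1953) ranks experiments by their value in all decision problems. When an experiment can be repeated, its rank depends on how the repetitions are chosen. A large fixed sample leads to Rényi divergences of all orders (Mu, Pomatto, Strack, and Tamuz, 2021, henceforth MPST). Sampling one observation at a time, with a large budget on the expected sample size, leads to KL divergences alone (Li and Liu, 2026, henceforth LL).

Much data collection lies between these cases. Clinical trials schedule a few interim analyses (Pocock, 1977), surveys run in waves, and labels are ordered in lots. This paper asks how many rounds of sampling the KL ranking requires, and how the number of rounds trades off against the quality of an experiment.

An *$r$-stage policy* draws at most $r$ batches and chooses each batch size after seeing the earlier batches. We apply LL's large-budget order to such policies. Thus $F$ with $r$ stages dominates $G$ with $s$ stages if, beyond a common budget threshold, it is at least as valuable in every decision problem. Throughout, there are finitely many states and the sampled experiments have bounded likelihood ratios.

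Since three-stage hypothesis tests are asymptotically efficient (Lorden, 1983), one might expect the KL ranking to take over at three stages. Our first result, Theorem 1, shows that it does not take over at any common finite number of stages. For finite $r$, and apart from ties, the comparison is as follows.

- With fewer stages than $G$, no experiment $F$ dominates.
- With more stages than $G$, $F$ dominates exactly when its KL divergences are larger.
- With the same number $r\ge3$ of stages, $F$ dominates exactly when its pairwise Rényi divergences of all orders in $(0,1]$ are larger.

The last criterion is the same for three stages as for three thousand. With two states, it also holds for one and two stages. With more states, we characterize the one-stage order and bound the two-stage order.

Necessity rests on the observation that a batch size is itself a decision. An enormous batch is affordable only if it is rarely ordered by mistake. By making one state very unlikely, we force each stage to serve as a test of whether to pay for the next. The first stage must then do the work of a fixed-sample test, and Rényi divergences govern such tests.

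Sufficiency rests on Theorem 2, which reproduces one batch of $G$ from $F$ in three ways. Under the pairwise Rényi condition, the batch can be reproduced exactly with an occasional one-stage delay. When a delay occurs, the simulator already knows an affordable upper bound on the size of the next batch, so it can stay on schedule.

Theorem 3 shows that very unlikely states are essential to the discontinuity. Every experiment generated by sequential sampling from $G$ can be reproduced exactly from $F$ in three stages, with the same leading coefficients as in LL's fully sequential construction. The price is a logarithmic dependence on the largest statewise expected sample size. Theorem 4 then gives the large-scale unit cost of information for every number of stages.

### 1.1 Related literature

The closest paper is LL, from which we take the large-budget order, the unit cost, and the idea of proposing a signal and then verifying it by sampling. Their reproduction policy has no bound on the number of looks. Fixed samples are compared by Moscarini and Smith (2002) and MPST, and with many states by Farooq, Fritz, Haapasalo, and Tomamichel (2024). The criteria in the latter two papers include divergences of order above one. These drop out here because a batch size may be random.

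We also draw on multistage testing. Lorden (1983) shows that three stages suffice, and are in general needed, for asymptotically efficient tests. Bartroff (2007) studies tests with a cost per stage. Lalitha and Javidi (2016) show that a rarely used second phase recovers the sequential error exponents. Xing and Fellouris (2023) handle very asymmetric error probabilities by letting the number of stages grow. These papers concern error probabilities, whereas we must match the entire distribution of a signal in every state. Theorem 3 combines Lorden's three-stage pattern with LL's proposal step.

Among our tools, the Hellinger transform is classical (Torgersen, 1991), as is the tradeoff between error exponents (Hoeffding, 1965). Correcting a one-sided approximation by a small mixture is a known device in exact simulation (e.g., Yu and Tan, 2020).

Section 2 gives an example and Section 3 the model. Section 4 states the ranking theorem, Section 5 the reproduction theorems, and Section 6 the cost formulas. Section 7 concludes. Proofs are in the Appendix.

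## 2 A Motivating Example

Consider LL's two pools of labels for a binary state. A crowd label is correct with probability $0.75$. A label from the expert pool is blank with probability $0.9$, and otherwise correct with probability $0.999$.

| | Crowd pool | Expert pool |
|---|---|---|
| KL divergence | 0.549 | 0.689 |
| Chernoff information | 0.144 | 0.098 |

The expert pool dominates under sequential sampling. Now allow only two batches. Let state $1$ be a defect so rare that the budget $n$ constrains sampling essentially only in state $0$. The decision maker wants to detect the defect but must almost never report it falsely.

With the crowd pool, she buys $n$ labels, whose majority errs with probability at most $e^{-0.14n}$. If the majority indicates a defect, she confirms it with $e^{0.14n}$ further labels. This adds about one label at most to her expected sample in state $0$. False reports are doubly exponentially rare, and she misses the defect with probability about $e^{-0.14n}$ or less.

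With the expert pool, the first batch is entirely blank with probability at least about $0.9^n>e^{-0.106n}$. After such a batch, she can afford only about $ne^{0.106n}$ further labels on average, far too few to meet the same standard of proof. She therefore misses the defect much more often.

A third batch would let her retry after a blank start. But a third crowd batch allows a yet higher standard of proof, and the difficulty returns. Theorem 1 makes this argument precise. With any common finite number of stages, the expert pool needs at least 46% more budget to match the crowd pool in all problems at large budgets. With one extra stage, it does so with 20% less.

## 3 Model

### 3.1 Environment

There are $K\ge2$ states, forming the finite set $\Theta$. An experiment $E=(E_i)_{i\in\Theta}$ consists of mutually absolutely continuous distributions on a standard Borel space. Lowercase letters denote densities. Put
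$$L_E(x):=\max_{i,j}\log\frac{e_i(x)}{e_j(x)},$$
and call $E$ *bounded* if $L_E$ is bounded. A *source* is an experiment that satisfies the following assumption.

**Assumption 1.** The experiment is bounded, and its distributions are distinct.

Boundedness is also assumed by MPST. It is stronger than LL's second-moment condition.

Observations from a source are i.i.d. given the state. An *$r$-stage policy* has an independent random seed. At each of $r$ stages, it chooses a batch size, possibly zero, as a function of the seed and the earlier batches. It then releases a signal. The total sample size must have finite mean in every state. The policy *generates* the experiment formed by the distributions of its signal. The case $r=\infty$ denotes arbitrary stopping policies with finite means.

### 3.2 Large-budget dominance

A decision problem $\mathcal D$ specifies a prior $\mu$, finitely many actions, and state-dependent payoffs. Let $V_n^r(E;\mathcal D)$ be the supremum of expected payoffs over $r$-stage policies for $E$ whose signal is an action and whose sample size $N$ satisfies $\sum_i\mu_i\mathbb E_iN\le n$.

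**Definition 1.** The pair $(F,r)$ *large-budget dominates* $(G,s)$ if, with $\kappa=1$, there is $\bar n$ such that
$$V^r_{\kappa n}(F;\mathcal D)\ge V^s_n(G;\mathcal D)\qquad\text{for all }\mathcal D\text{ and all }n\ge\bar n.\tag{1}$$
The *exchange rate* $\chi_{r,s}$ is the infimum of the $\kappa>0$ for which (1) holds for some $\bar n$, with $\inf\varnothing=\infty$.

Dominance holds if $\chi_{r,s}<1$ and fails if $\chi_{r,s}>1$. A statement holds *generically* if it holds outside the tie $\chi_{r,s}=1$.

## 4 Ranking Experiments

### 4.1 The ranking theorem

Let $I_{ij}(E)$ be the KL divergence of $E_i$ from $E_j$. For $\alpha$ in the simplex $\Delta(\Theta)$, define the negative log Hellinger transform
$$J_\alpha(E):=-\log\int\prod_j e_j^{\alpha_j}.$$
It is concave in $\alpha$, additive over independent observations, and weakly reduced by garbling. It vanishes at the vertices of the simplex and, for a source, nowhere else.

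On an edge of the simplex, write $J_{ij}^t(E):=-\log\int e_i^{1-t}e_j^t$. Then $J_{ij}^t/t$ is the Rényi divergence of order $1-t$, which tends to $I_{ij}$ as $t\downarrow0$.

For a source $F$ and a bounded $G$, let $\rho_i:=\max_{j\ne i}I_{ij}(G)/I_{ij}(F)$ and
$$\rho:=\max_i\rho_i,\qquad
\sigma:=\max_{i\ne j}\sup_{0<t<1}\frac{J^t_{ij}(G)}{J^t_{ij}(F)},\qquad
\tau:=\sup_{\alpha\text{ not a vertex}}\frac{J_\alpha(G)}{J_\alpha(F)}.$$
These rates satisfy $\rho\le\sigma\le\tau<\infty$, with finiteness following from Lemma A.1(a). With two states, $\sigma=\tau$.

**Theorem 1 (Ranking with finitely many stages).** *Let $F$ and $G$ be sources, let $1\le r<\infty$, and let $1\le s\le\infty$.*

1. *If $r<s$, then $\chi_{r,s}=\infty$.*
2. *If $r>s$, then $\chi_{r,s}=\rho$.*
3. *If $r=s\ge3$, then $\chi_{r,s}=\sigma$.*
4. *$\chi_{1,1}=\tau$ and $\sigma\le\chi_{2,2}\le\tau$.*

The condition $\sigma<1$ says that $F$ has strictly larger Rényi divergences of every order in $(0,1]$, for every ordered pair of distinct states. LL's results give $\chi_{\infty,\infty}=\rho$. Thus, whenever $\rho<\sigma$,
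$$\lim_{r\to\infty}\chi_{r,r}>\chi_{\infty,\infty}.$$
In Section 2, with $F$ the expert pool, $\rho\approx0.797$ and $\sigma>1.46$.

### 4.2 Fixed, multistage, and sequential sampling

The table lists the generic criteria when both experiments are sampled in the same way.

| Sampling | Criterion |
|---|---|
| Fixed sample, two states (MPST) | Rényi divergences of all positive orders |
| One batch of random size | $J_\alpha$ on the whole simplex |
| $r$ batches, $3\le r<\infty$ | $J_\alpha$ on the edges |
| Sequential (LL) | Slopes of $J_\alpha$ at the vertices |

The middle rows differ once there are three states.

**Example 1.** Let $G$ have three states and three signals. In state $k$, signal $k$ has probability $0.001$ and the other two are equally likely. Let $F$ deliver three independent draws of $G$ with probability $2/3$, and a blank otherwise.

If $y=e^{-J_\alpha(G)}$, then $e^{-J_\alpha(F)}=(1+2y^3)/3$, which is less than $y$ for $0.37<y<1$. On the edges $y\ge0.4995$, and all KL ratios equal $1/2$, so $\sigma<1$. At the barycenter $y<0.19$, so $\tau>1$. Hence $F$ dominates $G$ with three stages each, but not with one stage each.

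## 5 Exact Reproduction

### 5.1 Reproducing one batch

The experiment *$H$ erased with probability $\beta$* delivers a distinguished blank with probability $\beta$ in every state, and a signal of $H$ otherwise.

**Theorem 2 (Batch reproduction).** *Let $F$ be a source and let $G$ be bounded. For each $a$ in the ranges below, there are $c,C,m_0>0$, depending only on $F,G,a$, such that the following hold for $m\ge m_0$ and $H=G^{\otimes m}$.*

*(a) If $a>\tau$, a one-stage policy for $F$ generates $H$ with mean sample size at most $am$.*

*(b) If $a>\rho$, a one-stage policy for $F$ generates $H$ erased with any prescribed probability $\beta\ge e^{-cm}$, with mean sample size at most $am$.*

*(c) Let $a>\sigma$, and let $M$ map signals of $H$ measurably to nonnegative integers. A two-stage policy for $F$ generates $H$ with a first batch of mean size at most $am$. After that batch, it either releases its signal $Z$ or defers. On the event $D$ that it defers, it announces an integer $\bar M$, takes at most $Cm$ more observations, and releases $Z$ with $M(Z)\le\bar M$. In every state $i$,*
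$$\mathbb P_i(D,\,Z\in\cdot)\le e^{-cm}H_i,\qquad
\mathbb E_i[\bar M\mathbf 1_D]\le e^{-cm}\int M\,dH_i.\tag{2}$$
*Moreover, the policy draws candidates $(z_k)_{k\in\Theta}$ before sampling, and $\mathbb P_i(Z\ne z_i)\le e^{-cm}$.*

### 5.2 From batches to policies

Part (a) simulates a policy for $G$ batch by batch. Part (b) does so at the KL rate if one stage is spare. That stage absorbs the first erasure, after which we switch to an inefficient method that never fails.

Part (c) needs no spare stage. Take $M$ to be the size of the next batch of $G$. After a deferral, the simulator completes the delayed batch and, in the same stage, prepares $\bar M$ observations for the next one.

The last batch cannot be deferred. If it is small, the candidates let us forecast its size and attempt it one stage early. The forecast needs an earlier guess of the state, which is why Theorem 1(3) requires three stages. If the last batch is large, part (b) makes erasure so rare that it can be hidden among the policy's short records and then corrected exactly.

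### 5.3 Three stages

**Theorem 3 (Three-stage reproduction).** *Let $F$ be a source and let $G$ be bounded. There is $C$, depending only on $F$ and $G$, with the following property. For any stopping policy for $G$ with statewise mean sample sizes $t_i$, a three-stage policy for $F$ generates the same experiment and satisfies*
$$\mathbb E_iN\le\rho_it_i+C\bigl(\sqrt{t_i\lambda}+\lambda\bigr)\quad\text{for every }i,\qquad
\lambda:=\log\bigl(4+\max_jt_j\bigr).$$

LL obtain the remainder $C\sqrt{t_i}$ with unlimited stages. Theorem 1(1) shows that, with any bounded number of stages, some dependence on the other states' sample sizes is unavoidable.

**Corollary 1.** *Let $F$ and $G$ be sources with $\rho<1$. There are $c,\bar n>0$ such that $V_n^3(F;\mathcal D)\ge V_n^\infty(G;\mathcal D)$ whenever $n\ge\bar n$ and every positive prior probability in $\mathcal D$ is at least $e^{-cn}$.*

Suppose that $\rho<1<\sigma$ and both experiments have $r$ stages, with $3\le r<\infty$. Then $F$ is eventually at least as valuable in each problem, yet no budget threshold serves all problems. LL show that this generically cannot happen under sequential sampling.

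## 6 The Cost of Producing Information

Fix a source $F$ and a prior $\mu$, and set the price of an observation to one. The *$r$-stage unit cost* of a bounded target $G$ is
$$\mathcal C_r(G):=\lim_{m\to\infty}\frac1m\inf\Bigl\{\sum_i\mu_i\mathbb E_iN:\text{ an $r$-stage policy for $F$ generates }G^{\otimes m}\Bigr\}.$$
The limit exists by subadditivity, since policies can run in parallel. LL show that $\mathcal C_\infty(G)=\sum_i\mu_i\rho_i$.

**Theorem 4 (Unit costs).** *For every source $F$, bounded $G$, and prior $\mu$,*
$$\mathcal C_1(G)=\tau,\qquad \mathcal C_r(G)=\sum_i\mu_i\rho_i\quad(r\ge3).$$
*The cost $\mathcal C_2(G)$ is the minimum of $a+\sum_i\mu_ib_i$ over $a,b_i\ge0$ subject to*
$$a\sum_j\alpha_jI_{ij}(F)+b_iJ_\alpha(F)\ge J_\alpha(G)\qquad\text{for all }i\in\Theta,\ \alpha\in\Delta(\Theta).\tag{3}$$

Here $a$ is the size of the first batch per copy, and $b_i$ is that of the second batch in state $i$. Early observations count at their KL rates, because a later batch can make up for bad luck. Observations in the last batch count only at the smaller rate $J_\alpha(F)$.

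**Example 2.** All three costs can differ. Let $G$ be the crowd pool and let $\mu$ have full support. Let $F$ be blank with probability $0.9$, with $I_{01}(F)=10$ and $I_{10}(F)=1$. Such a source exists by LL's Lemma D.1, which realizes any positive array of KL divergences with finitely many signals. Then
$$\rho_0<0.055,\qquad\rho_1<0.55,\qquad J_\alpha(F)<0.106,\qquad J_{01}^{1/2}(G)>0.143.$$
Near vertex $i$, (3) forces $a+b_i\ge\rho_i$. So $\mathcal C_2=\mathcal C_3$ would require $a<0.055$ and $b_1<0.55$. But then the left side of (3) is below $0.09$ at $i=1$ and $\alpha=(1/2,1/2)$. Since $a=\rho$, $b_i=0$ is feasible, we obtain $\mathcal C_3<\mathcal C_2<0.55<1.3<\mathcal C_1$.

## 7 Concluding Remarks

The number of stages that the KL ranking requires depends on the priors considered. Three suffice unless some state is exponentially unlikely relative to the budget. Over all priors, no common finite number suffices in general, although an advantage of one stage does.

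Three questions remain. We have not determined $\chi_{2,2}$ when there are at least three states and $\sigma<\tau$. We do not treat ties or unbounded likelihood ratios. Finally, our separating problems use priors that are reciprocals of exponential towers, and we do not know exactly how unlikely a state must be for $r$ stages to fall short.

# Appendix

## A Preliminaries

Throughout, $F$ is a source, $G$ is bounded, and $\Lambda$ bounds $L_F$ and $L_G$. Positive constants $c,C$ may change between lines. They may depend on the experiments, the numbers of stages, and fixed rate parameters. They never depend on $m$, $n$, the prior, or the policy being reproduced. The symbol $\delta_m$ denotes a bound of the form $Ce^{-cm}$. Inequalities between measures hold setwise.

The *record* of a policy consists of its seed and its observations. Let $S_{ij}(n)$ be the log-likelihood ratio of the first $n$ observations. We use the following standard facts (LL, Lemmas A.1 and A.3).

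- The record has log-likelihood ratios $S_{ij}(N)$.
- Wald's identities give $\mathbb E_iS_{ij}(N)=I_{ij}\mathbb E_iN$ and $\mathbb E_i(S_{ij}(N)-NI_{ij})^2\le\Lambda^2\mathbb E_iN$.
- If a policy for $F$ generates $H$, then $I_{ij}(H)\le I_{ij}(F)\mathbb E_iN$.
- The maximum-likelihood state $\hat\theta_n$ from $n$ observations of $F$ is wrong with probability at most $Ke^{-cn}$.

**Lemma A.1 (Crude reproduction).** *There is $C$, depending only on $F$, such that:*

*(a) If $L_H\le\ell$, then $H$ is a garbling of $F^{\otimes n}$ for every $n\ge C(1+\ell)$.*

*(b) If $\ell(H):=\sum_i\int L_H\,dH_i<\infty$, a one-stage policy generates $H$ with mean sample size at most $C(1+\ell(H))$.*

*Proof.* (a) We quantify the argument of Farooq et al. (2024, Lemma 12). Let $W_{ik}:=\mathbb P_i(\hat\theta_n=k)$, with $n$ large enough that the error probability is at most $e^{-\ell}/4$. The Neumann series gives $\|W^{-1}-\mathrm{Id}\|_\infty\le e^{-\ell}$. Hence $R_k:=\sum_j(W^{-1})_{kj}H_j$ has mass one and density at least $h_k-e^{-\ell}\max_jh_j\ge0$. Releasing a draw from $R_{\hat\theta_n}$ generates $H$.

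(b) Given an experiment $R$, draw independent $z_k\sim R_k$. Take enough observations that the error probability is at most $e^{-\max_kL_R(z_k)}/(4K)$, and release $z_{\hat\theta}$. The mean sample size is at most $C(1+\ell(R))$.

In state $i$, a wrong guess $k$ contributes at most $R_i/(4K)$ to the law of the signal. So the generated experiment $Q$ satisfies $\frac34R_i\le Q_i\le\frac54R_i$. The experiment $R':=2R-Q$ obeys the same bounds.

Iterating from $R^0=H$ gives $R^q=\frac12Q^q+\frac12R^{q+1}$, and hence $H=\sum_{q\ge0}2^{-q-1}Q^q$. Also $L_{R^q}\le L_H+q$, so $\ell(R^q)\le(5/4)^q\ell(H)+Kq$. Choosing $q$ with probability $2^{-q-1}$ before sampling proves the claim. ∎

**Lemma A.2 (Correction by lottery).** *Suppose a policy generates $Q$, where $Q_i\le(1+\delta)H_i$ for all $i$, $0<\delta<1$, and $L_H\le\ell$. Then $H$ is generated by running that policy with probability $1/(1+2\delta)$, and otherwise using one batch of size at most $C(1+\ell+\log(1/\delta))$.*

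*Proof.* The experiment $R:=((1+2\delta)H-Q)/(2\delta)$ satisfies $H_i/2\le R_i\le3H_i/(2\delta)$. So $L_R\le\ell+\log(3/\delta)$. Generate $R$ by Lemma A.1(a), and note that $H=(Q+2\delta R)/(1+2\delta)$. ∎

The next lemma is a uniform version of Cramér's tilting bound.

**Lemma A.3 (Overlap).** *Let $H=G^{\otimes m}$ with $m\ge1$. For every nonempty $S\subseteq\Theta$ and every $v\in\mathbb R^S$,*
$$\int\min_{j\in S}e^{v_j}h_j\ge\exp\Bigl(\min_{\alpha\in\Delta(S)}\{\alpha\cdot v-mJ_\alpha(G)\}-C\sqrt m\Bigr),$$
*where $C$ depends only on $G$.*

*Proof.* Let $\alpha$ minimize $\phi(\beta):=\beta\cdot v-mJ_\beta(G)$. Take expectations under the i.i.d. density $h_*\propto\prod_jh_j^{\alpha_j}$, and put $Y_j:=v_j+\log(h_j/h_*)$. Then $\phi(\beta)=\log\mathbb Ee^{\beta\cdot Y}$, and $\alpha\cdot Y=\phi(\alpha)$ identically.

The derivative of $\phi$ at $\alpha$ toward vertex $j$ is therefore $\mathbb EY_j-\phi(\alpha)$, which is nonnegative. Since $\operatorname{Var}Y_j\le\Lambda^2m$, Chebyshev's inequality gives $\min_jY_j\ge\phi(\alpha)-\Lambda\sqrt{2Km}$ with probability at least $1/2$. The integral equals $\mathbb Ee^{\min_jY_j}$. ∎

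**Lemma A.4 (The last batch).** *If an $r$-stage policy for $F$, with last batch size $N_r$, generates $H$, then for all $i$ and $\alpha$,*
$$J_\alpha(H)\le\mathbb E_i[N-N_r]\sum_j\alpha_jI_{ij}(F)+\mathbb E_i[N_r]\,J_\alpha(F).$$

*Proof.* Let $P$ be the experiment of the record. Conditioning on the history before the last batch gives
$$e^{-J_\alpha(P)}=\mathbb E_i\exp\Bigl(-\sum_j\alpha_jS_{ij}(N-N_r)-N_rJ_\alpha(F)\Bigr).$$
Apply Jensen's inequality, Wald's identity, and $J_\alpha(H)\le J_\alpha(P)$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Conclusive and inconclusive samples

Let $H=G^{\otimes m}$, and let $P=P^m$ be experiments with $L_P\le Cm$. For $\eta>0$, define
$$\begin{aligned}
B_k&:=\{x:\log(p_k/p_j)(x)\ge m(I_{kj}(G)+2\eta)\text{ for all }j\ne k\},\\
A_k&:=\{z:\log(h_k/h_j)(z)\le m(I_{kj}(G)+\eta)\text{ for all }j\ne k\}.
\end{aligned}$$
The sets $B_k$ are disjoint. Let $B_*$ be the complement of their union.

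Draw candidates $z_k\sim H_k(\cdot\mid A_k)$ in advance, and release $z_k$ if $x\in B_k$. Hoeffding's inequality gives $H_k(A_k)\ge1-\delta_m$. For $i\ne k$, we have $P_i(B_k)\le e^{-m(I_{ki}(G)+2\eta)}$, while $h_k\le e^{m(I_{ki}(G)+\eta)}h_i$ on $A_k$. Thus the signals released in this way satisfy
$$\sum_kP_i(B_k)\,H_k(\cdot\mid A_k)\le(1+\delta_m)H_i.\tag{B.1}$$

To handle $B_*$, define, for nonempty $S\subseteq\Theta$,
$$w_S(x):=\Bigl(\int\min_{j\in S}\frac{h_j(z)}{p_j(x)}\,dz\Bigr)^{-1}.$$
For fixed $\varepsilon>0$, consider the condition
$$J_\alpha(P)\ge m\bigl(J_\alpha(G)+\varepsilon J_\alpha(F)\bigr)-C.\tag{B.2}$$

**Lemma B.1.** *Suppose (B.2) holds on every edge, and $2\eta<\varepsilon\min_{i\ne j}I_{ij}(F)$. Then $P_k(B_k^c)\le\delta_m$ for all $k$. If (B.2) also holds on $\Delta(S)$, then $\int_{B_*}w_S\le\delta_m$.*

*Proof.* By Markov's inequality, the constraint for $j$ in $B_k$ fails in state $k$ with probability at most
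$$\exp\bigl(tm(I_{kj}(G)+2\eta)-J^t_{kj}(P)\bigr).$$
By (B.2), the exponent is at most $C-m[t(\varepsilon I_{kj}(F)-2\eta)+o(t)]$, where $o(t)$ does not depend on $m$. A small fixed $t$ proves the first claim.

Hölder's inequality now bounds $\int_{B_*}\prod_jp_j^{\alpha_j}$ by $Ce^{-cm}$. Combining this with (B.2) gives
$$e^{mJ_\alpha(G)}\int_{B_*}\prod_jp_j^{\alpha_j}\le C\exp\bigl(-m\max\{c-J_\alpha(G),\ \varepsilon J_\alpha(F)\}\bigr).$$
The maximum is continuous and positive on $\Delta(S)$, so the right side is at most $\delta_m$ uniformly in $\alpha$.

Lemma A.3 with $v_j=-\log p_j(x)$ gives
$$w_S(x)\le e^{C\sqrt m}\max_{\alpha\in\Delta(S)}e^{mJ_\alpha(G)}\prod_jp_j(x)^{\alpha_j}.$$
Since $L_P\le Cm$, the logarithm of the maximand is $Cm$-Lipschitz on the simplex, uniformly in $x$. The maximum is thus at most a constant times the sum over a $1/m$-net with $O(m^K)$ points. Integrating that sum over $B_*$ proves the second claim. ∎

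**Lemma B.2.** *Let $P$ be the record experiment of an $r$-stage policy that takes at most $Cm$ observations. Suppose (B.2) holds on $\Delta(\Theta)$. For large $m$, an $r$-stage policy generates $G^{\otimes m}$ with at most $\delta_m$ more expected observations in each state.*

*Proof.* On $B_k$, release $z_k$. At $x\in B_*$, release a draw from the probability density $w_\Theta(x)\min_jh_j(z)/p_j(x)$. In state $i$, these draws contribute at most $H_i\int_{B_*}w_\Theta\le\delta_mH_i$. With (B.1), the total is at most $(1+\delta_m)H_i$. Apply Lemma A.2 with $\ell=\Lambda m$. ∎

### B.2 Proof of Theorem 2

Choose $a'$ strictly between $a$ and the relevant rate, and let $P=F^{\otimes\lceil a'm\rceil}$. In each part, the correction of Lemma A.2 adds at most $\delta_m$ expected observations.

*Part (a).* Condition (B.2) holds everywhere with $\varepsilon=a'-\tau$. Apply Lemma B.2.

*Part (b).* Choose $\eta$ with $I_{kj}(G)+2\eta<a'I_{kj}(F)$ for all $k\ne j$. By Hoeffding's inequality, some $\delta=e^{-cm}$ bounds both $P_k(B_k^c)$ and the excess in (B.1) for large $m$.

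Release $z_k$ on $B_k$ and a blank on $B_*$. The resulting law is at most $(1+\delta)/(1-\delta)$ times that of $H$ erased with probability $\delta$. Lemma A.2 generates the latter exactly. Further independent erasure gives any $\beta\ge\delta$.

*Part (c).* Condition (B.2) holds on the edges with $\varepsilon=a'-\sigma$. Let $w:=\max_{1\le|S|\le2}w_S$. By Lemma B.1, $\int_{B_*}w\le\delta_m$. Note that $w\ge w_{\{k\}}=p_k$.

Release $z_k$ on $B_k$. At $x\in B_*$, defer, and announce the least integer $\bar M=\bar M(x)\ge0$ such that
$$H_k(M\le\bar M)\ge\frac{p_k(x)}{2w(x)}\qquad\text{for every }k.\tag{B.3}$$
It exists because the right side is at most $1/2$.

The experiment $(H_i(\cdot\mid M\le\bar M))_i$ has log-likelihood ratios at most $2\Lambda m$. Generate it from $Cm$ fresh observations by Lemma A.1(a), and release its signal. By (B.3),
$$\mathbb P_i(D,\,Z\in\cdot)=\int_{B_*}p_i(x)\,H_i(\cdot\mid M\le\bar M(x))\,dx\le2H_i\int_{B_*}w\le\delta_mH_i.$$

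Next fix $x\in B_*$ with $\bar M\ge1$. By minimality, some $k$ has $H_k(M<\bar M)<p_k/(2w)$. For any state $i$,
$$\frac1w\le\int\min\Bigl\{\frac{h_k(z)}{p_k},\frac{h_i(z)}{p_i}\Bigr\}dz\le\frac{H_k(M<\bar M)}{p_k}+\frac{H_i(M\ge\bar M)}{p_i}.$$
Hence $H_i(M\ge\bar M)\ge p_i/(2w)$. Markov's inequality gives
$$\bar M(x)\,p_i(x)\le2w(x)\int M\,dH_i,$$
which is trivial if $\bar M=0$. Integrating over $B_*$ gives the second bound in (2).

Together with (B.1), the signal has law at most $(1+\delta_m)H_i$. Apply Lemma A.2. Its correction branch never defers, so (2) is preserved. Finally, $Z=z_i$ unless that branch is used or $x\notin B_i$, and in state $i$ these events have probability at most $\delta_m$. No constant depends on $M$. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Let $H$ be the record experiment of the policy for $G$, and let $T$ be its sample size. It suffices to generate $H$. Put $\delta:=e^{-\lambda}$ and, following LL,
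$$b_k(z):=\max_{j\ne k}\frac{[\log(h_k/h_j)(z)]^+}{I_{kj}(F)}
\le\rho_kT+\sum_{j\ne k}\frac{|S^G_{kj}(T)-TI_{kj}(G)|}{I_{kj}(F)}.$$
Wald's second identity gives $\int b_k\,dH_k\le\rho_kt_k+C\sqrt{t_k}$. Also $L_H\le\Lambda T$, so $\ell(H)\le C/\delta$.

*Stage 1.* Use at most $C\lambda$ observations to obtain a guess $k$ that is wrong with probability at most $\delta$. Draw $z\sim H_k$.

*Stage 2.* Take $n_k(z):=\lceil b+C_1(\sqrt{b\lambda}+\lambda)\rceil$ fresh observations, where $b=b_k(z)$. Accept $z$ if these observations satisfy
$$S_{kj}\ge\log(h_k/h_j)(z)+\lambda\qquad\text{for all }j\ne k.$$
Release an accepted $z$ with probability $1-\delta$.

Write $n=n_k(z)$. In state $k$, Hoeffding's inequality gives $S_{kj}\ge nI_{kj}(F)-C\sqrt{n\lambda}$ for all $j$, with probability at least $1-\delta$. With $d:=n-b$, we have $\lambda\le d/C_1$ and $\sqrt{n\lambda}\le d/C_1+d/\sqrt{C_1}$. For large $C_1$, acceptance therefore has probability at least $1-\delta$ in state $k$. In a state $i\ne k$, a change of measure bounds it by $\delta h_i(z)/h_k(z)$.

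Averaging over the guess, the subprobability law $Q_i$ of released signals satisfies $(1-\delta)^3H_i\le Q_i\le(1-\delta)H_i$. Thus
$$\delta H_i\le H_i-Q_i\le3\delta H_i.$$
The mass $\varphi_i\in[\delta,3\delta]$ of $H_i-Q_i$ is the probability in state $i$ that nothing has been released.

*Stage 3.* If nothing has been released, generate $R_i:=(H_i-Q_i)/\varphi_i$ from fresh observations by Lemma A.1(b). The overall law is $Q_i+\varphi_iR_i=H_i$.

Since $H_i/3\le R_i\le3H_i$, we have $\ell(R)\le C/\delta$. So Stage 3 costs $O(1)$ in expectation. By Jensen's inequality,
$$\int n_k\,dH_k\le\rho_kt_k+C(\sqrt{t_k\lambda}+\lambda)\le C/\delta.$$
Wrong guesses therefore cost $O(1)$ in Stage 2. The correct guess and Stage 1 give the stated bound. ∎

*Proof of Corollary 1.* Restrict the state space to the support of $\mu$. A single state is trivial, and there are finitely many possible supports. A feasible policy for $G$ has $t_j\le ne^{cn}$ on the support, so $\lambda\le2cn$ for large $n$. Theorem 3 and Jensen's inequality give a prior mean of at most $(\rho+C\sqrt{2c}+2Cc)n$. This is at most $n$ for small $c$. The means are also finite outside the support, because each batch size is drawn from one of finitely many integrable distributions. ∎

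## C Proof of Theorem 1

### C.1 Upper bounds

Fix a finite $s$, a prior $\mu$, and an $s$-stage policy for $G$ with budget $n$. Pad each batch to at least $\lceil\sqrt n\rceil$ observations, which the policy may ignore. Let $M_1,\dots,M_s$ be the padded sizes, $T$ their sum, and $H$ the record experiment. For large $n$,
$$\sum_i\mu_i\mathbb E_iT\le n+s\lceil\sqrt n\rceil\le2n.$$

For each $a$ above the claimed rate, we generate $H$ from $F$ with prior mean sample size at most $an+o(n)$, uniformly in the prior and the policy. This implies (1) for every $\kappa>a$.

The simulator first draws the policy's seed. Different subroutines use separate observations and randomization. By Lemma A.1(a), one observation of $G$ can be made from a fixed number $C_0$ of observations of $F$. We call this *crude simulation*. Write $\varepsilon_n$ for a bound of the form $Ce^{-c\sqrt n}$.

**The bound $\chi_{s,s}\le\tau$.** Apply Theorem 2(a) to each batch.

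**The bound $\chi_{s+1,s}\le\rho$.** Apply Theorem 2(b) to each batch, with erasure probability $e^{-c\sqrt n}$, until the first erasure. Then simulate the erased batch and all later batches crudely, one stage late.

Every completed batch has the correct conditional law, so the record has law $H_i$. Multiplying the conditional laws shows that, on the event that the first erasure occurs at a given stage, its subprobability law is at most $\varepsilon_nH_i$. Hence $\mathbb E_iN\le(a+sC_0\varepsilon_n)\mathbb E_iT$. The bound extends to every $r>s$.

**The bound $\chi_{s,s}\le\sigma$ for $s\ge3$.** Put $\beta:=e^{-(4\Lambda+1)n}$. Choose a constant $b$ such that Theorem 2(b) allows erasure probability $\beta$ for all $m>bn$. Steps 1–3 generate $H$ erased with probability $\beta$, and Step 4 removes the erasure.

*Step 1: The first $s-1$ batches.* At stage $q\le s-1$, if there has been no deferral, apply Theorem 2(c) to batch $q$. Take $M$ to be the size $M_{q+1}$, viewed as a function of batch $q$ given the simulated history.

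If the subroutine defers, use stage $q+1$ both for its second batch and for the crude simulation of $\bar M$ observations of $G$. The first $M_{q+1}\le\bar M$ of these form batch $q+1$. Simulate all later batches crudely, on schedule.

*Step 2: The last batch.* At stage 1, take $\lceil\sqrt n\rceil$ additional observations to obtain a guess $\hat\theta$. Since $s-1\ge2$, the guess is available before stage $s-1$.

If that stage is reached without deferral, set $\hat M:=M(z_{\hat\theta})$, using the candidates for batch $s-1$. Then $\hat M\ne M_s$ with conditional probability at most $\varepsilon_n$, given the state and the simulated history. If $\hat M\le bn$, also run Theorem 2(b) during stage $s-1$, with $m=\hat M$ and erasure probability $e^{-c\sqrt n}$. Call this the *early attempt*.

If stage $s$ is reached without deferral, there are three cases.

- If $M_s>bn$, run Theorem 2(b) with $m=M_s$ and erasure probability $\beta$. If it erases, erase the entire record.
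- If $M_s=\hat M\le bn$ and the early attempt was not erased, use its output as batch $s$.
- Otherwise, simulate batch $s$ crudely, using at most $C_0bn$ observations.

In the last two cases, and after any deferral, erase the record with independent probability $\beta$.

*Step 3: Distribution and cost.* Given the state and all earlier outputs and branch choices, each completed batch is an i.i.d. sample from $G_i$ of the required size. For the early attempt, this holds because its output, conditional on not being erased, is independent of the other subroutines. The final erasure has probability $\beta$ in every branch. So the procedure generates $H$ erased with probability $\beta$.

In state $i$, the expected costs are as follows.

- The guess costs $\lceil\sqrt n\rceil$.
- The first batches in Step 1 cost at most $a\sum_{q<s}\mathbb E_iM_q$.
- The early attempt and the large last batch together cost at most $a\mathbb E_iM_s+abn\varepsilon_n$.
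- The crude fallback in Step 2 costs at most $C_0bn\varepsilon_n$.
- Deferrals cost at most $C\varepsilon_n\mathbb E_iT$.

To verify the last item, consider the event of a deferral at stage $q$. By the first bound in (2), the record has subprobability law at most $\varepsilon_nH_i$ on this event. This controls the second batch and the crude simulation of batches after $q+1$. The second bound in (2) controls the $C_0\bar M$ observations for batch $q+1$.

Altogether, $\mathbb E_iN\le(a+o(1))\mathbb E_iT+o(n)$.

*Step 4: Removing the erasure.* Some state $k$ has $\mathbb E_kT\le2n$, so $\Gamma:=\{T\le4n\}$ satisfies $H_k(\Gamma)\ge1/2$. Let $\nu:=H_k(\cdot\mid\Gamma)$. Since $L_H\le4\Lambda n$ on $\Gamma$, for every $j$ and large $n$,
$$\pi_j(z):=(n-1)\beta\,\frac{d\nu}{dH_j}(z)\le2ne^{-n}\le\tfrac12.$$
For $z\in\Gamma$, a coin with heads probability $\pi_j(z)$ in state $j$ has log-likelihood ratios at most $4\Lambda n+\log2$. By Lemma A.1(a), it can be made from $Cn$ observations, which may be collected before $z$ is known.

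With probability $1-1/n$, run Steps 1–2 and replace an erasure by a draw from $\nu$. This gives $H_j-\beta(H_j-\nu)$ in state $j$.

With probability $1/n$, crudely simulate two conditionally independent records $z,z'$ in parallel, and collect $Cn$ spare observations at stage 1. If $z\in\Gamma$ and the coin for $z$ shows heads, release $z'$. Otherwise release $z$. This gives $H_j+(n-1)\beta(H_j-\nu)$.

The mixture is exactly $H_j$. Both branches use $s$ stages, and the second adds $O(1)$ to the prior mean sample size. ∎

### C.2 Lower bounds

Assume that (1) holds for some $\kappa<\infty$, and let $n$ range over large integers. Label any two distinct states $0$ and $1$. An *$(n,x,y)$-test* is a policy that reports either "alarm" or "no alarm," with
$$\mathbb E_0N\le n,\qquad\mathbb P_0(\text{alarm})\le x,\qquad\mathbb P_1(\text{no alarm})\le y.$$

**Lemma C.1.** *If $G$ has an $s$-stage $(n,x,y)$-test, with $n\ge\bar n$ and $x,y>0$, then $F$ has an $r$-stage $(\kappa(n+2),3x,3y)$-test.*

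*Proof.* Choose a prior on $\{0,1\}$ with $\mu_1>0$ so small that the test meets budget $n+1$ and $(n+1)/\mu_0\le n+2$. Assign loss $1/(\mu_0x)$ to a false alarm and $1/(\mu_1y)$ to a miss. The test has expected loss at most $2$. By (1), some $r$-stage policy for $F$ with budget $\kappa(n+1)$ has loss at most $3$. That policy is the required test. ∎

**Lemma C.2 (Cancelling stages).** *Let $s<\infty$, $r\ge s-1$, and $u,v>0$. Suppose $G$ has one-stage $(n,e^{-un},e^{-vn})$-tests for all large $n$. Then, for large $n$, $F$ has an $(r-s+1)$-stage $(n',Cne^{-un},4e^{-vn})$-test, where $n':=\lceil\kappa(n+2s)\rceil$.*

*Proof.* Put $\gamma:=J_{01}^{1/2}(G)>0$, $x_1:=e^{un}$, and $x_{q+1}:=e^{\gamma x_q}$. For large $n$, this sequence increases.

*Adding stages for $G$.* Take a $q$-stage test with false-alarm probability at most $1/x_q$. After an alarm, draw $\lceil x_q\rceil$ fresh observations, and keep the alarm only if their likelihood ratio favors state $1$. This adds at most $2$ to the mean sample size in state $0$. By Chernoff's bound, the false-alarm probability becomes at most $1/x_{q+1}$, and the miss probability rises by at most $1/x_{q+1}$.

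Thus $G$ has an $s$-stage $(n+2s-2,\,1/x_s,\,e^{-vn}+s/x_2)$-test. By Lemma C.1, $F$ has an $r$-stage $(n',\,3/x_s,\,3e^{-vn}+3s/x_2)$-test.

*Removing stages for $F$.* Take an $(n',x_{q+1}^{-1/2},y)$-test for $F$. Its total size $N$ is known before its last batch. Omit that batch, and raise the alarm exactly when $N\ge\ell:=\gamma x_q/(4\Lambda)$. Markov's inequality and a change of measure give
$$\mathbb P_0(N\ge\ell)\le\frac{4\Lambda n'}{\gamma x_q},\qquad
\mathbb P_1(N<\ell)\le y+e^{\Lambda\ell}x_{q+1}^{-1/2}=y+x_{q+1}^{-1/4}.$$

For large $n$, we have $3/x_s\le x_s^{-1/2}$ and $4\Lambda n'/(\gamma x_q)\le x_q^{-1/2}$. So the step can be applied for $q=s-1,\dots,1$. The final false-alarm probability is at most $Cn/x_1$. The final miss probability is at most $3e^{-vn}+4sx_2^{-1/4}\le4e^{-vn}$. ∎

**The case $r<s$.** Condition (1) for $s$ implies (1) for $r+1$, so assume $s=r+1$. The likelihood-ratio test for $G$ satisfies the hypothesis of Lemma C.2 with $u=v=J_{01}^{1/2}(G)$. The lemma yields tests with no observations whose two error probabilities tend to zero. But those probabilities sum to one. Hence no finite $\kappa$ satisfies (1).

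**The bound $\kappa\ge\sigma$ when $r=s$.** Suppose $\eta:=J^t_{01}(G)-\kappa J^t_{01}(F)>0$ for some $t\in(0,1)$. Write the tangent at $t$ to the concave function $t'\mapsto\kappa J^{t'}_{01}(F)$ as $(1-t')u_0+t'v_0$. Then $u_0,v_0\ge0$.

Put $u:=u_0+\eta$ and $v:=v_0+\eta$, so that $(1-t)u+tv=J^t_{01}(G)$. By Chernoff's bound, raising the alarm when $S^G_{10}(n)\ge n(u-v)$ is an $(n,e^{-un},e^{-vn})$-test. Lemma C.2 gives a one-stage test for $F$ with mean size at most $n'$.

That size depends only on the seed, and it is at most $n'$ with probability at least $1/(n'+1)$. Conditioning on this event gives a randomized test based on $n'$ observations, with error probabilities at most $Cn^2e^{-un}$ and $Cne^{-vn}$. Therefore
$$\int\min\bigl\{e^{nu_0}f_0^{\otimes n'},\,e^{nv_0}f_1^{\otimes n'}\bigr\}\le Cn^2e^{-\eta n}.$$
The tangent lies above the function, and $n'=\kappa n+O(1)$. So Lemma A.3, applied to $F$, bounds the same integral below by $e^{-C\sqrt n}$. This is a contradiction.

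**The bound $\kappa\ge\rho$.** Fix a small $\varepsilon>0$. Raising the alarm when $S^G_{01}(n)<n(I_{01}(G)-\varepsilon)$ is, for large $n$, an $(n,\varepsilon,y)$-test with $y=e^{-n(I_{01}(G)-\varepsilon)}$. Apply Lemma C.1. The KL bound for the resulting binary signal gives
$$\kappa(n+2)I_{01}(F)\ge(1-3\varepsilon)\log\frac1{3y}-\log2.$$
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$.

**The bound $\kappa\ge\tau$ when $r=s=1$.** Fix $\alpha$ and take the uniform prior. Let the actions be the vectors $y\in\mathbb Z^\Theta$ with $|y_j|\le\Lambda n+1$ and $\alpha\cdot y\ge0$. Let the loss in state $j$ be $K\alpha_je^{y_j}$.

With $H=G^{\otimes n}$, the action $y_j=\lceil\sum_k\alpha_k\log(h_k/h_j)\rceil$ has expected loss at most $e^{1-nJ_\alpha(G)}$. If a one-stage policy for $F$ with budget $\kappa n$ has action distributions $Q$, its loss is
$$\sum_y\sum_j\alpha_je^{y_j}Q_j(y)\ge\sum_y\prod_jQ_j(y)^{\alpha_j}\ge e^{-\kappa nJ_\alpha(F)}.$$
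The first step is the arithmetic–geometric mean inequality, and the second is Lemma A.4. So (1) requires $\kappa J_\alpha(F)\ge J_\alpha(G)$.

These bounds and those of Section C.1 prove Theorem 1. ∎

## D Proof of Theorem 4

For $r=1$, Lemma A.4 gives the lower bound and Theorem 2(a) the upper bound.

For $r\ge3$, the inequalities $mI_{ij}(G)\le I_{ij}(F)\mathbb E_iN$ give the lower bound. Theorem 3 with $t_i=m$ gives the upper bound.

Now let $r=2$. The minimum in the statement is attained, because the constraints are closed and every variable may be restricted to $[0,\tau]$. If a two-stage policy generates $G^{\otimes m}$, its first batch size does not depend on the state. By Lemma A.4, $a=\mathbb EN_1/m$ and $b_i=\mathbb E_iN_2/m$ satisfy (3). This proves the lower bound.

Conversely, let $(a,(b_i))$ satisfy (3), and fix $\varepsilon>0$. Take a first batch of size $\lceil(a+\varepsilon)m\rceil$. Let $D_k$ be the event that this batch has $S_{kj}>amI_{kj}(F)$ for all $j\ne k$. These events are disjoint, and $\mathbb P_k(D_k)\to1$.

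On $D_k$, take $\lceil(b_k+\varepsilon)m\rceil$ further observations. If no $D_k$ occurs, take $\lceil(\tau+\varepsilon)m\rceil$. The mean sample size in state $i$ is $(a+b_i+2\varepsilon+o(1))m$.

Splitting the Hellinger integral of the record experiment $P$ over these events gives
$$\begin{aligned}
e^{-J_\alpha(P)}
&\le\sum_k\exp\Bigl(-am\sum_j\alpha_jI_{kj}(F)-(b_k+\varepsilon)mJ_\alpha(F)\Bigr)+e^{-(\tau+\varepsilon)mJ_\alpha(F)}\\
&\le(K+1)\,e^{-m(J_\alpha(G)+\varepsilon J_\alpha(F))},
\end{aligned}$$
where the second line uses (3) and the definition of $\tau$. Thus (B.2) holds on the whole simplex. Lemma B.2 generates $G^{\otimes m}$ in two stages with the same limiting cost per copy. Letting $\varepsilon\downarrow0$ completes the proof. ∎
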